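\documentclass[12pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\sn}{|\!|\!|}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}_\rc}
\newcommand{\cB}{\mathcal{B}_\rc}
\newcommand{\cC}{\mathcal{C}_\rc}
\newcommand{\cD}{\mathcal{D}_\rc}
\newcommand{\ABCD}{\begin{bmatrix}\bA&\bB\\ \bC&\bD\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

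\begin{document}
\title{Convex Synthesis of Anisotropic Suboptimal Controllers:\\
A Short Proof without Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tchaikovsky, Kurdyukov and Timin gave a convex sufficient condition
for a linear discrete time invariant plant to have a stabilizing
full-order output-feedback controller under which the closed-loop
anisotropic norm is less than a given number. The condition consists
of two linear matrix inequalities and a lower bound on the determinant
of a positive definite matrix. Its proof rests on the description of
worst-case disturbances and on existence and comparison theorems for
algebraic Riccati equations. We prove the same theorem, with the same
controller formulas, directly from the definition of the norm. The
tools are Jensen's formula, the Cauchy--Schwarz inequality and the
inequality of arithmetic and geometric means. The state-feedback and
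static output-feedback theorems of the same authors follow, under
their structural assumptions on the plant, in a few lines each.
\end{abstract}

\section{Introduction}

The law of a random disturbance is seldom known exactly. An
$\mathcal H_2$ design takes the disturbance to be white, whereas an
$\mathcal H_\infty$ design guards against every spectral density. The
anisotropy-based theory founded by I.G.\,Vladimirov lies between the
two~\cite{VKS,DVKS}. It measures the distance of a stationary Gaussian
sequence from white noise by an entropy functional, the mean
anisotropy. The $a$-anisotropic norm of a system is its largest root
mean square gain over the inputs whose mean anisotropy is at most $a$.

Tchaikovsky, Kurdyukov and Timin~\cite{TKT} showed how to design
controllers that keep this norm below a threshold by means of two
linear matrix inequalities (LMIs) and one determinant inequality.
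Their main result, \cite[Theorem~2]{TKT}, concerns full-order output
feedback for a general plant. Four companion theorems treat state
feedback and three special cases of static output feedback. For later
work see~\cite{T13}, the extensions to descriptor systems~\cite{BA}
and to multiplicative noise~\cite{YB}, and the survey~\cite{KABG}.

The simplest earlier proof known to us has four stages. First, the
worst-case disturbance is found by solving a constrained extremal
problem~\cite{VKS,DVKS}. Second, the norm bound is expressed through
the stabilizing solution of an algebraic Riccati equation with a
parameter~\cite{KMT}; a finite horizon version is in~\cite{MKV}. Third,
a solution of an LMI is shown to dominate a solution of that equation,
and the latter is shown to be stabilizing. This uses an existence
theorem and a comparison identity from Riccati
theory~\cite[Lemma~2]{TKT2}. Fourth, the resulting criterion is
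carried to the synthesis inequalities by Schur complements, a pair of
mutually inverse Lyapunov matrices, and congruence
transformations~\cite[Sections~3.1 and~3.4]{TKT}.

This paper removes the first three stages and shortens the fourth. We
evaluate the quadratic form of the larger LMI on the frequency response
of the closed loop. This gives a positive definite matrix function
$\Gamma$ on the unit disc. Its boundary values are $\eta I-T^*T$, where
$T$ is the closed-loop transfer function and $\eta$ is a scalar
variable, and the smaller LMI is a lower bound for $\Gamma(0)$.
Jensen's formula carries the bound on $\ln\det\Gamma$ from the centre
to the circle. The inequality of means then bounds the gain for all
admissible disturbances at once. We need no worst-case input, Riccati
equation, spectral factorization or Schur complement. Since the
argument applies to systems in implicit form, it works on the synthesis
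LMIs as they stand.

The synthesis theorems are those of~\cite{TKT}; our contribution is the
proof. Its ingredients have the following origins. The quadratic
identity~(\ref{identity}) is the usual dissipation
identity~\cite{Willems}, which also gives the easy half of the
Kalman--Yakubovich--Popov lemma~\cite{Rantzer}. Keeping the next state
as a separate variable is familiar from~\cite{OS}. The mean of
$\ln\det(\eta I-T^*T)$ is, up to normalization, the $\mathcal H_\infty$
entropy~\cite{IM}, and its connection with the anisotropic norm is
known; see~\cite{KMT} and \cite[(27), (30)]{MKV}. Mean value
inequalities for subharmonic functions were applied to feedback
performance in~\cite{BD}. The controller formulas and state coordinates
are due to~\cite{Gahinet,SGC} in the full-order case and
to~\cite{Scherer,LLK} in the static cases.

Section~\ref{sec:statement} states the problem, and
Section~\ref{sec:solution} contains the proofs. Theorems~1--5 are
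numbered as in~\cite{TKT}. The entire proof of the main theorem is in
Sections~\ref{sec:brl} and~\ref{sec:full}.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

System matrices and decision variables are real. We write $M^\T$ for
the transpose, $M^*$ for the conjugate transpose, $\succ$ for the
positive definite order, and $|v|$ for the Euclidean norm. The symbols
$\col$ and $\diag$ form block columns and block diagonal matrices. A
block marked $\ast$ is determined by symmetry. Transfer functions are
written in the unit delay $\zeta$, so that stable ones are analytic in
$|\zeta|<1$. A function in the Hardy space $\mathcal H_2$ is identified
with its boundary values, and
\[
\avg{f}:=\frac1{2\pi}\int_{-\pi}^{\pi}f(\e^{i\omega})\,d\omega,
\qquad \|G\|_2^2:=\avg{\tr G^*G}.
\]
We omit the time index and mark the next value of a signal by a prime.
Thus $x$ and $x'$ stand for $x_k$ and $x_{k+1}$.

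\section{Problem statement}\label{sec:statement}

The plant has state $x\in\mathbb R^{n_x}$, disturbance
$w\in\mathbb R^{m}$, control $u\in\mathbb R^{m_u}$, controlled output
$z\in\mathbb R^{p_z}$ and measurement $y\in\mathbb R^{p_y}$. The
controller has state $\xi\in\mathbb R^{n_\xi}$. Their equations are
\begin{equation}\label{loop}
\begin{bmatrix}x'\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A&B_w&B_u\\ C_z&D_{zw}&D_{zu}\\ C_y&D_{yw}&0\end{bmatrix}
\begin{bmatrix}x\\ w\\ u\end{bmatrix},\qquad
\begin{bmatrix}\xi'\\ u\end{bmatrix}=
\begin{bmatrix}A_\rc&B_\rc\\ C_\rc&D_\rc\end{bmatrix}
\begin{bmatrix}\xi\\ y\end{bmatrix}.
\end{equation}
A static controller $u=Ky$ corresponds to $n_\xi=0$.

The disturbance is Gaussian white noise passed through an unknown
nonzero filter $G\in\mathcal H_2^{m\times m}$. Its mean anisotropy and
the $a$-anisotropic norm of a stable system $T$ are defined
by~\cite{VKS,DVKS}
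\begin{equation}\label{norm}
\overline{\mathrm A}(G):=-\frac12\avg{\ln\det\frac{m\,GG^*}{\|G\|_2^2}},
\qquad
\sn T\sn_a:=\sup_{\overline{\mathrm A}(G)\leqslant a}
\frac{\|TG\|_2}{\|G\|_2}.
\end{equation}
We use nothing about these notions beyond~(\ref{norm}).

\begin{problem}\label{problem}
For given $a\geqslant0$ and $\gamma>0$, choose the controller so that
the loop~(\ref{loop}) is internally stable, that is, its state matrix
has spectral radius less than one, and its transfer function $T$ from
$w$ to $z$ satisfies $\sn T\sn_a<\gamma$.
\end{problem}

\section{Problem solution}\label{sec:solution}

We use three textbook inequalities.
\begin{itemize}
\item[(J)] If $h$ is analytic in a neighbourhood of the closed unit
disc and $h(0)\ne0$, then $\ln|h(0)|\leqslant\avg{\ln|h|}$. This follows
from Jensen's formula~\cite[Theorem~15.18]{Rudin}.
\item[(CS)] For complex $(k\times m)$-matrices $U,V$ with
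$k\geqslant m$,
\[
|\det U^*V|^2\leqslant\det U^*U\,\det V^*V.
\]
By the Cauchy--Binet formula, this is the Cauchy--Schwarz inequality
for the vectors of $(m\times m)$-minors.
\item[(AG)] If an $(m\times m)$-matrix function $W$ on the circle is
positive definite almost everywhere, and $\tr W$ and $\ln\det W$ are
integrable, then
\[
\tfrac1m\avg{\tr W}\geqslant\exp\left(\tfrac1m\avg{\ln\det W}\right).
\]
The two sides are the arithmetic and geometric means of the
eigenvalues of $W$, taken over both the index and the frequency.
\end{itemize}

\subsection{Anisotropic norm bounded real lemma}\label{sec:brl}

Consider a system in the implicit form
\begin{equation}\label{implicit}
Es'=\bA s+\bB w,\qquad z=\bC s+\bD w,
\end{equation}
with a square matrix $E$. Each synthesis theorem below is a case of the
following conditions on a scalar $\eta$ and symmetric matrices
$\Psi,X,Y$:
\begin{gather}
\Psi\succ0,\qquad \eta-\e^{-2a/m}(\det\Psi)^{1/m}<\gamma^2,\label{det}\\
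\begin{bmatrix}
\Psi-\eta I&\ast&\ast\\ \bB&-Y&\ast\\ \bD&0&-I
\end{bmatrix}\prec0,\label{small}\\
-\Omega:=\begin{bmatrix}
-X&\ast&\ast&\ast\\ 0&-\eta I&\ast&\ast\\
\bA&\bB&-Y&\ast\\ \bC&\bD&0&-I
\end{bmatrix}\prec0.\label{large}
\end{gather}

\begin{lemma}\label{lemma}
Let $a\geqslant0$ and $\gamma>0$. Suppose that
(\ref{det})--(\ref{large}) hold and $X+Y=E+E^\T$. Then $E$ is
nonsingular, the system~(\ref{implicit}) is internally stable, and its
transfer function satisfies $\sn T\sn_a<\gamma$.
\end{lemma}

\begin{proof}
\emph{Stability.} By~(\ref{large}), $X,Y\succ0$. Hence $E+E^\T\succ0$
and $E$ is nonsingular. If a complex vector $v=\col(s,w,s',z)$
satisfies~(\ref{implicit}), then the off-diagonal blocks of $\Omega$
contribute $-(s')^*(E+E^\T)s'-2|z|^2$ to $v^*\Omega v$. Adding the
diagonal blocks gives
\begin{equation}\label{identity}
v^*\Omega v=s^*Xs-(s')^*Xs'+\eta|w|^2-|z|^2.
\end{equation}
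If $E^{-1}\bA s=\lambda s$ with $s\ne0$, take
$v=\col(s,0,\lambda s,\bC s)$. Then
$(1-|\lambda|^2)s^*Xs\geqslant v^*\Omega v>0$, so $|\lambda|<1$.

\emph{From the centre to the circle.} Put
$H(\zeta):=(E-\zeta\bA)^{-1}\bB$, so that $T=\bD+\zeta\bC H$, and let
\[
N:=\col(\zeta H,\ I,\ H,\ T),\qquad \Gamma:=N^*\Omega N.
\]
By stability, $N$ is analytic in a neighbourhood of the closed disc. It
has an identity block, so $\Gamma\succ0$. For each $w\in\mathbb C^m$ the
vector $v=N(\zeta)w$ satisfies~(\ref{implicit}) with $s=\zeta s'$.
When $|\zeta|=1$, the two terms with $X$ in~(\ref{identity}) cancel, and
therefore
\begin{equation}\label{circle}
\Gamma=\eta I-T^*T\quad\text{on the unit circle.}
\end{equation}
The first block of $N(0)$ is zero. Hence multiplying~(\ref{small}) by
$\col(I,H(0),T(0))$ on the right and by its transpose on the left gives
$\Psi\prec\Gamma(0)$. The function
$h(\zeta):=\det\bigl(N(0)^*\Omega N(\zeta)\bigr)$ is analytic, and
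$h(0)=\det\Gamma(0)>0$. Apply (J), and then (CS) with
$U=\Omega^{1/2}N(0)$ and $V=\Omega^{1/2}N(\zeta)$:
\[
2\ln\det\Gamma(0)\leqslant\avg{\ln|h|^2}
\leqslant\ln\det\Gamma(0)+\avg{\ln\det\Gamma}.
\]
Thus
\begin{equation}\label{mean}
\avg{\ln\det\Gamma}\geqslant\ln\det\Gamma(0)\geqslant\ln\det\Psi.
\end{equation}

\emph{The gain.} Let $\overline{\mathrm A}(G)\leqslant a$, and scale $G$
so that $\|G\|_2^2=m$. Then $\avg{\ln\det G^*G}\geqslant-2a$
by~(\ref{norm}). Since $\ln\det G^*G\leqslant\tr G^*G$, this logarithm is
integrable, and $G$ is nonsingular almost everywhere. By
(\ref{circle}), (AG) and~(\ref{mean}),
\[
\eta-\frac{\|TG\|_2^2}{\|G\|_2^2}
=\frac{\avg{\tr G^*\Gamma G}}m
\geqslant\exp\frac{\avg{\ln\det\Gamma}+\avg{\ln\det G^*G}}m
\geqslant\e^{-2a/m}(\det\Psi)^{1/m}.
\]
The last expression does not depend on $G$. Hence
$\sn T\sn_a^2\leqslant\eta-\e^{-2a/m}(\det\Psi)^{1/m}<\gamma^2$.
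\end{proof}

Internal stability and $T$ do not depend on the state coordinates. To
prove a synthesis theorem it is therefore enough to write the closed
loop in the form~(\ref{implicit}). From now on $a\geqslant0$ and
$\gamma>0$ are fixed.

\subsection{State-feedback controller}

\begin{theorem}\label{th:sf}
Let $y=x$. Suppose that (\ref{det})--(\ref{large}) hold for some
$\eta,\Psi,\Pi=\Pi^\T,\Lambda$ with
\[
X=Y=\Pi,\qquad
\ABCD=\begin{bmatrix}A\Pi+B_u\Lambda&B_w\\
C_z\Pi+D_{zu}\Lambda&D_{zw}\end{bmatrix}.
\]
Then $u=\Lambda\Pi^{-1}x$ solves Problem~\ref{problem}.
\end{theorem}

\begin{proof}
By~(\ref{large}), $\Pi\succ0$. Put $x=\Pi s$. Then $u=\Lambda s$, the
loop is~(\ref{implicit}) with $E=\Pi$, and Lemma~\ref{lemma} applies.
\end{proof}

\subsection{Fixed-order controller: reciprocal matrices}

The nonconvex conditions of \cite[Lemma~1, Corollaries~2 and~4]{TKT}
amount to the following statement, which we do not use later.

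\begin{corollary}
Let $(\bA,\bB,\bC,\bD)$ be the state-space matrices of the
loop~(\ref{loop}) with a controller of any order. If
(\ref{det})--(\ref{large}) hold with $X=\Phi$ and $Y=\Phi^{-1}$, then the
controller solves Problem~\ref{problem}.
\end{corollary}

\begin{proof}
In both LMIs multiply the block row and column containing $-\Phi^{-1}$
by $\Phi$. This gives the hypotheses of Lemma~\ref{lemma} for
$\Phi s'=\Phi\bA s+\Phi\bB w$, $z=\bC s+\bD w$, with $E=X=Y=\Phi$.
\end{proof}

\subsection{Full-order output-feedback controller}\label{sec:full}

We come to the main theorem. With the blocks given below,
(\ref{det})--(\ref{large}) are the inequalities (38)--(40)
of~\cite{TKT}.

\begin{theorem}\label{th:main}
Suppose that (\ref{det})--(\ref{large}) hold for some $\eta,\Psi$,
symmetric $(n_x\times n_x)$-matrices $\Pi_{11},\Phi_{11}$, and matrices
$\cA,\cB,\cC,\cD$, with
\begin{gather}
X=Y=\begin{bmatrix}\Pi_{11}&I\\ I&\Phi_{11}\end{bmatrix},\notag\\
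\ABCD=\left[\begin{array}{cc|c}
A\Pi_{11}+B_u\cC&A+B_u\cD C_y&B_w+B_u\cD D_{yw}\\
\cA&\Phi_{11}A+\cB C_y&\Phi_{11}B_w+\cB D_{yw}\\ \hline
C_z\Pi_{11}+D_{zu}\cC&C_z+D_{zu}\cD C_y&D_{zw}+D_{zu}\cD D_{yw}
\end{array}\right].\label{blocks}
\end{gather}
Then there are nonsingular $(n_x\times n_x)$-matrices
$\Pi_{12},\Phi_{12}$ such that
\begin{equation}\label{factor}
\Pi_{12}\Phi_{12}^\T=I-\Pi_{11}\Phi_{11}.
\end{equation}
For every such pair, Problem~\ref{problem} is solved by the controller
of order $n_\xi=n_x$ given by
\begin{equation}\label{controller}
\begin{aligned}
D_\rc&=\cD,\qquad
C_\rc=(\cC-D_\rc C_y\Pi_{11})\Pi_{12}^{-\T},\qquad
B_\rc=\Phi_{12}^{-1}(\cB-\Phi_{11}B_uD_\rc),\\
A_\rc&=\Phi_{12}^{-1}\bigl(\cA-\Phi_{12}B_\rc C_y\Pi_{11}
-\Phi_{11}B_uC_\rc\Pi_{12}^\T
-\Phi_{11}(A+B_uD_\rc C_y)\Pi_{11}\bigr)\Pi_{12}^{-\T}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $E:=X$, which is positive definite by~(\ref{large}). Since
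$E\col(-\Phi_{11},I)=\col(I-\Pi_{11}\Phi_{11},0)$ has full column rank,
$I-\Pi_{11}\Phi_{11}$ is nonsingular. Taking it for $\Pi_{12}$, with
$\Phi_{12}=I$, gives one solution of~(\ref{factor}).

For any nonsingular solution of~(\ref{factor}), introduce the state
$s=\col(p,q)$ by the invertible substitution
\[
x=\Pi_{11}p+q,\qquad \xi=\Pi_{12}^\T p.
\]
The transpose of~(\ref{factor}) gives
$\Phi_{11}x+\Phi_{12}\xi=p+\Phi_{11}q$. Hence
\[
Es=\col(x,\ \Phi_{11}x+\Phi_{12}\xi).
\]
Write $y=C_y\Pi_{11}p+r$, where $r:=C_yq+D_{yw}w$.
By~(\ref{controller}), the controller equations become
\[
u=\cC p+\cD r,\qquad
\Phi_{12}\xi'=\cA p+\cB r-\Phi_{11}(A\Pi_{11}p+B_uu).
\]
Together with the plant equations, these give
\begin{align*}
x'&=A\Pi_{11}p+B_uu+(Aq+B_ww),\\
\Phi_{11}x'+\Phi_{12}\xi'&=\cA p+\cB r+\Phi_{11}(Aq+B_ww),\\
z&=C_z\Pi_{11}p+D_{zu}u+(C_zq+D_{zw}w).
\end{align*}
The left-hand sides form $\col(Es',z)$. Once $u$ and $r$ are
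substituted, the right-hand sides are the three block rows
of~(\ref{blocks}) applied to $\col(p,q,w)$. So the loop
is~(\ref{implicit}) with $E=X=Y$, and Lemma~\ref{lemma} applies.
\end{proof}

\begin{remark}
In~\cite{TKT} it is also assumed that $\eta>\gamma^2$, that
$p_z\leqslant m$, and that the plant is stabilizable and detectable. The
proof uses none of these. The matrix positivity constraints
in~\cite[(41)]{TKT} follow from~(\ref{large}).
\end{remark}

\begin{remark}
The matrix $\Psi$ is introduced as positive definite
in~\cite[Section~3.1]{TKT}, although this is not repeated
in~\cite[Theorem~2]{TKT}. We have made it explicit in~(\ref{det}) because
it cannot be dropped. Take $n_x=1$, $m=p_z=2$, $D_{zw}=I$ and all other
plant matrices zero, so that $T=I$ for every controller. For $a=0$ and
$\gamma=1/2$, all the other constraints hold with $\Psi=-2I$,
$\eta=\Pi_{11}=\Phi_{11}=2$ and zero $\cA,\cB,\cC,\cD$.
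\end{remark}

\subsection{Static output-feedback controller}

Three classes of plants are treated in~\cite{TKT}. In the first, the
transfer function from $u$ to $y$ is zero, that is, $C_yA^kB_u=0$ for all
$k\geqslant0$. The reachable subspace of $(A,B_u)$ is then annihilated by
$C_y$. In a basis adapted to this subspace,
\begin{equation}\label{triangular}
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad
B_u=\begin{bmatrix}B_{u_1}\\0\end{bmatrix},\qquad
C_y=\begin{bmatrix}0&C_{y_2}\end{bmatrix}.
\end{equation}
Partition $x=\col(x_1,x_2)$, $B_w=\col(B_{w_1},B_{w_2})$ and
$C_z=[\,C_{z_1}\ \ C_{z_2}\,]$ accordingly.

\begin{theorem}
Let the plant have the form~(\ref{triangular}). Suppose that
(\ref{det})--(\ref{large}) hold for some $\eta,\Psi,K,S$ and symmetric
$Q,R$, with $X=Y=\diag(Q,R)$ and
\[
\ABCD=\left[\begin{array}{cc|c}
A_{11}Q&A_{11}S-SA_{22}+A_{12}+B_{u_1}KC_{y_2}
&B_{w_1}+B_{u_1}KD_{yw}-SB_{w_2}\\
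0&RA_{22}&RB_{w_2}\\ \hline
C_{z_1}Q&C_{z_1}S+C_{z_2}+D_{zu}KC_{y_2}&D_{zw}+D_{zu}KD_{yw}
\end{array}\right].
\]
Then $u=Ky$ solves Problem~\ref{problem}.
\end{theorem}

\begin{proof}
By~(\ref{large}), $Q,R\succ0$. Define $s=\col(p,q)$ by $x_1=Qp+Sq$ and
$x_2=q$. Then $u=K(C_{y_2}q+D_{yw}w)$. The three block rows above,
applied to $\col(p,q,w)$, are $x_1'-Sx_2'=Qp'$, $Rx_2'=Rq'$ and $z$.
Lemma~\ref{lemma} applies with $E=\diag(Q,R)$.
\end{proof}

In the other two classes $X$ and $Y$ need not be equal.

\begin{theorem}
Let $D_{zu}=0$ and $\rank B_u=m_u$, and take any state coordinates in
which $B_u=\col(I,0)$. Suppose that (\ref{det})--(\ref{large}) hold for
some $\eta,\Psi,\Phi=\Phi^\T$ and conformally partitioned
$S=\diag(S_1,S_2)$, $L=\col(L_1,0)$, with
\[
X=\Phi,\quad Y=S+S^\T-\Phi,\quad
\ABCD=\begin{bmatrix}SA+LC_y&SB_w+LD_{yw}\\ C_z&D_{zw}\end{bmatrix}.
\]
Then $u=Ky$ with $K=S_1^{-1}L_1$ solves Problem~\ref{problem}.
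\end{theorem}

\begin{proof}
Since $S+S^\T=X+Y\succ0$, both $S$ and $S_1$ are nonsingular. We have
$SB_uK=L$, so multiplying the closed-loop state equation by $S$
gives~(\ref{implicit}) with $s=x$ and $E=S$. Lemma~\ref{lemma} applies.
\end{proof}

\begin{theorem}
Let $D_{yw}=0$ and $\rank C_y=p_y$, and take any state coordinates in
which $C_y=[\,I\ \ 0\,]$. Suppose that (\ref{det})--(\ref{large}) hold
for some $\eta,\Psi,\Pi=\Pi^\T$ and conformally partitioned
$R=\diag(R_1,R_2)$, $M=[\,M_1\ \ 0\,]$, with
\[
X=R+R^\T-\Pi,\quad Y=\Pi,\quad
\ABCD=\begin{bmatrix}AR+B_uM&B_w\\ C_zR+D_{zu}M&D_{zw}\end{bmatrix}.
\]
Then $u=Ky$ with $K=M_1R_1^{-1}$ solves Problem~\ref{problem}.
\end{theorem}

\begin{proof}
Since $R+R^\T=X+Y\succ0$, both $R$ and $R_1$ are nonsingular. Put $x=Rs$.
Then $u=KC_yRs=Ms$, so the loop is~(\ref{implicit}) with $E=R$.
Lemma~\ref{lemma} applies.
\end{proof}

\begin{remark}
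In Theorems~1--5 the matrices $X,Y,\bA,\bB,\bC,\bD$ are affine in the
decision variables, and $(\det\Psi)^{1/m}$ is concave on $\Psi\succ0$ by
Minkowski's determinant inequality. Minimizing $\gamma^2$ under
(\ref{det})--(\ref{large}) is therefore a convex problem in each case, as
observed in~\cite{TKT}, where numerical examples are given.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the sufficient conditions of~\cite{TKT} for anisotropic
suboptimal control from the definition of the anisotropic norm. Each
synthesis inequality has one role in the proof. The larger LMI gives
stability and a positive definite extension $\Gamma$ of $\eta I-T^*T$
from the circle to the disc. The smaller LMI bounds $\Gamma$ from below
at the centre. The determinant inequality compares the resulting bound
on the gain with $\gamma$. The five synthesis theorems differ only in
how the closed loop is written in implicit form.

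\end{document}
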